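\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\IF}{\mathbb{IF}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\Zb}{\overline{Z}}

\title{\bf Where Does the Efficiency Come From?\\ A Short Proof for Monotonic Path-Specific Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Opacic (2025) splits the effect of an educational transition into monotonic path-specific effects and gives rate conditions under which their cross-fitted estimators are semiparametric efficient. In this paper, I give a short, self-contained proof of that theorem. One elementary lemma supplies the bias, the control of the sampling error and the efficient influence function, and no nuisance function is ever differentiated. The effects also telescope, so some of the original rate conditions can be dropped. One correction is needed. For the intermediate effects, the printed statement omits a rate condition that its own proof uses. I show that it fails without this condition, and determine exactly when its conclusion holds.
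\end{abstract}

\noindent\textit{Keywords:} causal inference, mediation, double robustness, semiparametric efficiency

\section{Introduction}

Schooling proceeds in stages, and each stage is open only to those who finished the one before. The return to a stage therefore includes the value of continuing beyond it \citep{Heckman2018}. Extending the single-mediator analysis of \citet{Zhou2022}, \citet{Opacic2025} writes the average effect of a transition that is followed by $K$ others as a sum $\theta_0+\dots+\theta_K$ of monotonic path-specific effects (MPSEs). His main theorem (his Theorem 3.2) states that a debiased machine learning estimator of $\theta_k$ is efficient when certain products of nuisance errors are $o(n^{-1/2})$.

The original proof takes the efficient influence function (EIF) of the g-formula from \citet{Rotnitzky2017}. It then treats the remainders of outcome means and mediator means in turn, expands the covariance terms, and handles the products in $\theta_k$ by two inductions. The delta method can replace the last two steps. The shortest proof I know how to assemble from the literature thus has four ingredients: a derivation of the EIF of the g-formula, a bias formula, a cross-fitting argument and the delta method.

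In this article, I remove the need for a separate derivation of the EIF and prove the other ingredients in a few lines each. Let $\beta$ be a g-formula mean, and let $S(e,\mu)$ be its doubly robust signal, built from propensities $e$ and nested regressions $\mu$. Take the propensities from one law $Q$ and the regressions from another law $P$. The resulting signal is unbiased under \emph{both} laws, so
\begin{equation}
\beta(Q)-\beta(P)=\int S(e^{Q},\mu^{P})\,d(Q-P).
\label{eq:two-laws}
\end{equation}
This identity has no remainder, and the EIF is read off by letting $Q$ approach $P$.

The paper makes two contributions. The first is this proof, whose debts are as follows. The signal goes back at least to \citet{Bang2005}. Its bias formula is known \citep[Lemma 1]{Luedtke2017}; see also \citet[Lemma 2]{Rotnitzky2017} and \citet[Lemma 1]{Diaz2023}. The cross-fitting argument is the standard one \citep{Chernozhukov2018,Kennedy2022}. The idea that double robustness determines the influence function appears, for a class of single-stage functionals, in \citet[Theorem 3.2]{Robins2008}. General routes to the EIF start from Neyman orthogonality \citep{Chen2026} or from a second-order remainder \citep[Lemma 2]{Kennedy2023}. Applied here, both require one to follow the nested regressions along a path of laws, whereas in Equation~\ref{eq:two-laws} the regressions stay fixed. The general theory of \citet{Chernozhukov2022} covers nested means as well, but assumes product rates across different stages, which the theorem at hand does not.

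The second contribution is to correct and shorten the list of rate conditions. I prove efficiency for every $k$ under a subset of the conditions used in the original proof. For $k=0$ and $k=K$, the condition printed in the original statement implies mine. For $0<k<K$ the printed condition is insufficient, and I identify the exact term that it leaves uncontrolled.

Section~\ref{sec:mpse} defines the effects, Section~\ref{sec:estimation} states the results, and Section~\ref{sec:conclusion} concludes. The proofs, in Supplementary Material~\ref{app:proofs}, use none of the results cited above.

\section{Monotonic Path-Specific Effects}\label{sec:mpse}

The data are $n$ independent copies of $O=(Z_0,M_0,\dots,Z_K,M_K,Y)$, with law $P$. The binary transitions satisfy $M_0\ge M_1\ge\dots\ge M_K$, and $M_0=A$ is the treatment. The baseline covariates are $Z_0=X$, and $Z_j$ holds the further covariates recorded before $M_j$. Write $\Zb_j=(Z_0,\dots,Z_j)$, $M_{-1}=1$ and $[K]=\{0,\dots,K\}$.

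Let $Y_{km}$ be the potential outcome when $M_0,\dots,M_{k-1}$ are set to $1$ and $M_k$ is set to $m$. Let $N_k$ be the potential value of $M_k$ when all earlier transitions are set to $1$. Put $\psi_{km}=\E[Y_{km}]$ and $\pi_k=\E[N_k]$, with the convention $\psi_{K+1,0}=\psi_{K1}$. The gross and direct effects of transition $k$ are
\[
\tau_k=\psi_{k1}-\psi_{k0},\qquad \Delta_k=\psi_{k+1,0}-\psi_{k0}.
\]

\subsection{A Single Intermediate Transition}

Suppose $K=1$. The composition assumption of mediation analysis says that $Y_{01}=Y_{10}+N_1(Y_{11}-Y_{10})$. Taking means gives $\tau_0=\Delta_0+\pi_1\Delta_1+\eta_1$, where $\eta_1=\mathrm{cov}(N_1,Y_{11}-Y_{10})$. The indirect effect $\theta_1=\pi_1\Delta_1+\eta_1$ is therefore just $\psi_{01}-\psi_{10}$. Since $\eta_1$ is estimated as a residual, the same cancellation occurs in the estimator.

\subsection{Generalization to $K$ Intermediate Transitions}

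In general, composition gives $Y_{k-1,1}=Y_{k0}+N_k(Y_{k1}-Y_{k0})$, so the covariance of $N_k$ and $Y_{k1}-Y_{k0}$ is
\begin{equation}
\eta_k=\tau_{k-1}-\Delta_{k-1}-\pi_k\tau_k .
\label{eq:eta}
\end{equation}
With $\Pi_k=\pi_1\cdots\pi_k$ and $\Pi_0=1$, the MPSEs are
\begin{equation}
\theta_0=\Delta_0,\qquad \theta_k=\Pi_k\Delta_k+\Pi_{k-1}\eta_k\quad(1\le k\le K).
\label{eq:theta}
\end{equation}
Substituting Equation~\ref{eq:eta} gives $\theta_k=\Pi_{k-1}(\tau_{k-1}-\Delta_{k-1})-\Pi_k(\tau_k-\Delta_k)$, that is,
\begin{equation}
\theta_k=\Pi_{k-1}(\psi_{k-1,1}-\psi_{k0})-\Pi_k(\psi_{k1}-\psi_{k+1,0})\qquad(1\le k\le K).
\label{eq:telescope}
\end{equation}
The second term vanishes at $k=K$, and the sum telescopes to the decomposition $\sum_{k=0}^K\theta_k=\tau_0$. Moreover, $\theta_k$ is a polynomial in the members of the following list $\mathcal{B}_k$:
\begin{align*}
\mathcal{B}_0&=(\psi_{00},\psi_{10}),\\
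\mathcal{B}_k&=(\psi_{k-1,1},\psi_{k0},\psi_{k1},\psi_{k+1,0},\pi_1,\dots,\pi_k)\qquad(0<k<K),\\
\mathcal{B}_K&=(\psi_{K-1,1},\psi_{K0},\pi_1,\dots,\pi_{K-1}).
\end{align*}

\subsection{Identification}

The nonparametric model $\mathcal{P}$ consists of all laws of $O$ with $\E[Y^2]<\infty$ that satisfy the following assumption.

\begin{assumption}\label{assu:positivity}
Positivity: for some $\epsilon>0$, which may depend on the law, and all $j\in[K]$, the propensity $p_j(\Zb_j)=\Pr(M_j=1\mid\Zb_j,M_{j-1}=1)$ lies in $[\epsilon,1-\epsilon]$.
\end{assumption}

One construction covers all the $\psi_{km}$ and $\pi_k$. Fix a last stage $t\in[K]$, a value $m\in\{0,1\}$ and a response $V$. The indicators of following the regime $(1,\dots,1,m)$ through stage $j$ are
\[
D_j=M_j\quad(-1\le j<t),\qquad D_t=M_{t-1}\mathbb{I}(M_t=m).
\]
Starting from $\mu_{t+1}=V$, define for $j=t,\dots,0$
\[
e_j(\Zb_j)=\Pr(D_j=1\mid\Zb_j,D_{j-1}=1),\qquad
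\mu_j(\Zb_j)=\E[\mu_{j+1}\mid\Zb_j,D_j=1].
\]
Each $e_j$ is $p_j$ or $1-p_j$. I call $\beta=\E[\mu_0]$ a \emph{basic mean}. It is the g-formula of \citet{Robins1986}, and $(t,m,V)$ equals $(k,m,Y)$ for $\psi_{km}$ and $(k-1,1,M_k)$ for $\pi_k$.

Write $Pf=\int f\,dP$, let $\|\cdot\|$ be the $L_2(P)$ norm, and let $\|f\|_j=\|M_{j-1}f\|$ be its restriction to units who reach stage $j$. Positivity ensures that $\mu_j$ is determined almost surely on these units. Together with Jensen's inequality it gives
\[
\epsilon P[D_{j-1}\mu_j^2]\le P[D_j\mu_j^2]\le P[D_j\mu_{j+1}^2],
\]
so $\|\mu_j\|_j<\infty$ for every $j\le t$.

To interpret $\beta$, let $V^*$ be the potential response under the regime. Suppose that $V=V^*$ when $D_t=1$ (consistency), and that for every $j\le t$, $V^*$ is independent of $M_j$ given $\Zb_j$ and $M_{j-1}=1$ (sequential ignorability). Then, successively for $j=t,\dots,0$,
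\[
\mu_j=\E[V^*\mid\Zb_j,D_j=1]=\E[V^*\mid\Zb_j,D_{j-1}=1],
\]
and so $\beta=\E[V^*]$. The efficiency theorem does not use these causal assumptions. From now on, $\psi_{km}$ and $\pi_k$ denote the basic means, and Equations~\ref{eq:eta} and~\ref{eq:theta} define $\eta_k$ and $\theta_k$.

\section{Estimation}\label{sec:estimation}

Fix a basic mean $\beta$. Consider candidates $g=(g_0,\dots,g_t)$ for $e$ and $u=(u_0,\dots,u_t)$ for $\mu$, where $g_j$ and $u_j$ are functions of $\Zb_j$. With $u_{t+1}=V$ and $W^g_{-1}=1$, define the signal
\begin{equation}
S(g,u)=u_0+\sum_{j=0}^{t}W_j^g\,(u_{j+1}-u_j),\qquad W_j^g=\frac{D_j}{g_0\cdots g_j}.
\label{eq:signal}
\end{equation}

Split the sample, independently of the data, into a fixed number of folds. Let fold $v$ have size $n_v$ and empirical measure $\mathbb{P}_{n,v}$, and let $\Pn$ be the empirical measure of the whole sample. Fit $(\hat e^v,\hat\mu^v)$ outside fold $v$, with $\hat e^v_j$ equal to $\hat p^v_j$ or $1-\hat p^v_j$ as appropriate, and set
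\[
\hat\beta=\sum_v\frac{n_v}{n}\,\mathbb{P}_{n,v}S(\hat e^v,\hat\mu^v).
\]
Substituting these estimates in Equations~\ref{eq:eta} and~\ref{eq:theta} gives $\hat\theta_k$, the estimator $\hat\theta_k^{\mathrm{eif}}$ of \citet{Opacic2025}.\footnote{This is the form analyzed in his Supplementary Material K.2. His Theorem 3.1 writes the estimator with recentered influence functions, each of which averages to the corresponding estimate. Averaging gives $\hat\tau_{k-1}-\hat\Delta_{k-1}-\hat\pi_k\hat\tau_k$ for $\eta_k$, and $(1+k-k)\hat\Pi_k\hat\Delta_k+\{1+(k-1)-(k-1)\}\hat\Pi_{k-1}\hat\eta_k$ for $\theta_k$, so the forms agree. Here the free index $j$ in his display is summed, as in his formula for the EIF.} Equation~\ref{eq:telescope} is an algebraic identity, so it holds for the estimates too.

The original theorem leaves its regularity conditions to a citation of \citet{Chernozhukov2018}. I need only their overlap and consistency requirements.

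\begin{assumption}\label{assu:regularity}
Regularity: for some $c>0$, every fold $v$ and every $j\le t$, we have $c\le\hat e_j^v\le1$ with probability tending to one, and $\|\hat e_j^v-e_j\|_j+\|\hat\mu_j^v-\mu_j\|_j=o_p(1)$.
\end{assumption}

The rate conditions concern the products of errors made at the same stage,
\[
r_n(\beta)=\max_v\sum_{j=0}^{t}\|\hat p_j^v-p_j\|_j\,\|\hat\mu_j^v-\mu_j\|_j .
\]
A bound of $o(n^{-1/2})$ on the corresponding products of $L_2(P)$ convergence rates, which is how the original conditions are phrased, implies $r_n(\beta)=o_p(n^{-1/2})$.

Efficiency has its usual meaning. Consider the paths $dP_s=(1+sh)\,dP$, with $h$ bounded and $Ph=0$. Their scores $h$ are dense in the mean-zero subspace of $L_2(P)$. The EIF $\IF(\chi)$ of a parameter $\chi$ is the unique element of that subspace with $\frac{d}{ds}\chi(P_s)|_{s=0}=P[h\,\IF(\chi)]$ for all such $h$. An estimator $\hat\chi$ is \emph{semiparametric efficient} if
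\[
\hat\chi-\chi=\Pn\IF(\chi)+o_p(n^{-1/2}).
\]
Equivalently, it is regular with limit law $N(0,P[\IF(\chi)^2])$ \citep[Lemma 25.23]{vanderVaart1998}.

\begin{theorem}[Influence functions]\label{thm:eif}
At every $P\in\mathcal{P}$, a basic mean has EIF $\IF(\beta)=S(e,\mu)-\beta$, and a polynomial $F$ in basic means $\beta_1,\dots,\beta_d$ has EIF $\sum_i(\partial F/\partial\beta_i)\,\IF(\beta_i)$. In particular, for $1\le k\le K$,
\begin{align*}
\IF(\eta_k)&=\IF(\tau_{k-1})-\IF(\Delta_{k-1})-\tau_k\IF(\pi_k)-\pi_k\IF(\tau_k),\\
\IF(\theta_k)&=\Pi_k\IF(\Delta_k)+\Delta_k\IF(\Pi_k)+\Pi_{k-1}\IF(\eta_k)+\eta_k\IF(\Pi_{k-1}).
\end{align*}
\end{theorem}

\begin{theorem}[Semiparametric efficiency]\label{thm:main}
Let $P\in\mathcal{P}$ and $k\in[K]$. If every $\beta$ in $\mathcal{B}_k$ satisfies Assumption~\ref{assu:regularity} and $r_n(\beta)=o_p(n^{-1/2})$, then $\hat\theta_k$ is semiparametric efficient.
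\end{theorem}

To compare Theorem~\ref{thm:main} with the original, it is enough to list the basic means on which \citet{Opacic2025} imposes a rate. Undefined entries are to be dropped, and $\psi_{K+1,0}$ means $\psi_{K1}$.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{ll}
\hline
His proof (Supplement K.2) & $\psi_{k-1,0},\ \psi_{k-1,1},\ \psi_{k0},\ \psi_{k1},\ \psi_{k+1,0},\ \pi_1,\dots,\pi_k$\\
His printed statement & $\psi_{k-1,0},\ \psi_{k-1,1},\ \psi_{k0},\ \psi_{k+1,0},\ \pi_1,\dots,\pi_{k+1}$\\
\hline
\end{tabular}
\end{center}
The first row comes from the remainders of $\Delta_{k-1},\Delta_k,\tau_{k-1},\tau_k$ and $\pi_1,\dots,\pi_k$, with which his proof ends. It contains $\mathcal{B}_k$ for every $k$, so Theorem~\ref{thm:main} gives the result of that proof in full. The second row contains $\mathcal{B}_k$ when $k=0$ or $k=K$. Otherwise it lacks $\psi_{k1}$, with the following consequence.

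\begin{prop}[The printed condition]\label{prop:printed}
Let $P\in\mathcal{P}$ and $0<k<K$. Suppose that Assumption~\ref{assu:regularity} holds on $\mathcal{B}_k$ and that $r_n(\beta)=o_p(n^{-1/2})$ for every $\beta$ in the second row. For any basic mean, let
\[
b_n(\beta)=\sum_v\frac{n_v}{n}\{PS(\hat e^v,\hat\mu^v)-\beta\}.
\]
Then
\[
\hat\theta_k-\theta_k=\Pn\IF(\theta_k)-\hat\Pi_k\,b_n(\psi_{k1})+o_p(n^{-1/2}),
\]
and $\hat\theta_k$ is efficient if and only if $b_n(\psi_{k1})=o_p(n^{-1/2})$. This can fail even when $Y$ is bounded and all nuisance estimators are uniformly consistent.
\end{prop}

The printed statement is therefore false for $0<k<K$, unless its regularity conditions are read as already controlling this bias. On that reading, Proposition~\ref{prop:printed} proves it.

\section{Conclusion}\label{sec:conclusion}

I have shown that the efficiency of the MPSE estimators follows from one lemma about the signal in Equation~\ref{eq:signal}. Applied at two laws, the lemma gives the influence function. Applied at the fitted nuisance functions, it shows that the estimator attains the efficiency bound. The form of the decomposition serves only to determine which basic means matter. The same proof therefore covers $\tau_k$, $\Delta_k$, $\eta_k$ and any other polynomial in basic means, with the conditions imposed on the means involved.

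\appendix
\section*{Supplemental Materials}

\section{Proofs and technical details}\label{app:proofs}

Fix a basic mean $\beta$ and write $S=S(e,\mu)$.

\begin{lem}\label{lem:signal}
Let $P\in\mathcal{P}$ and $c>0$. Consider candidates with $c\le g_j\le1$ and $\|u_j\|_j<\infty$ for all $j\le t$.
\begin{enumerate}
\item[(a)] The bias of the signal is
\[
PS(g,u)-\beta=\sum_{j=0}^{t}P\left[\frac{D_{j-1}\,(g_j-e_j)(u_j-\mu_j)}{g_0\cdots g_j}\right].
\]
In particular, $PS(g,u)=\beta$ if $g=e$ or $u=\mu$.
\item[(b)] If $\|g_j-e_j\|_j+\|u_j-\mu_j\|_j\to0$ for all $j\le t$, then $\|S(g,u)-S\|\to0$.
\end{enumerate}
\end{lem}

\begin{proof}
In Equation~\ref{eq:signal}, the coefficient of $u_j$, for $j\le t$, is $W^g_{j-1}-W^g_j$. Hence
\begin{equation}
S(g,u)=\mu_0+\sum_{j=0}^{t}W_j^g\,(\mu_{j+1}-\mu_j)
+\sum_{j=0}^{t}\frac{D_{j-1}g_j-D_j}{g_0\cdots g_j}\,(u_j-\mu_j).
\label{eq:key}
\end{equation}

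(a) We have $P\mu_0=\beta$. Each term of the first sum has mean zero by the definition of $\mu_j$, since $W_j^g$ is $D_j$ times a bounded function of $\Zb_j$. In the second sum, conditioning on $(\Zb_j,D_{j-1})$ replaces $D_j$ by $D_{j-1}e_j$.

(b) The second sum has norm at most $c^{-t-1}\sum_j\|u_j-\mu_j\|_j$, which tends to zero. In the first sum, $0\le W_j^g\le c^{-t-1}D_j$, and $W_j^g\to W_j^e$ in $P$-probability because $D_j\le M_{l-1}$ for all $l\le j$. As $D_j(\mu_{j+1}-\mu_j)$ is square integrable, dominated convergence shows that the right side of Equation~\ref{eq:key} tends to $S$ in $L_2(P)$.
\end{proof}

\subsection{Influence functions (Theorem~\ref{thm:eif})}

Let $dP_s=(1+sh)\,dP$, with $h$ bounded and $Ph=0$. For small $|s|$, the laws $P_s$ and $P$ have the same null sets and the same square-integrable functions. By Bayes' rule, the propensities under $P_s$ are
\[
e_j^s=\frac{\E[(1+sh)D_j\mid\Zb_j,D_{j-1}=1]}{\E[1+sh\mid\Zb_j,D_{j-1}=1]},
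\]
and these tend to $e_j$ uniformly as $s\to0$. The same holds for every $p_j$, so $P_s\in\mathcal{P}$ for small $|s|$.

The pair $(e^s,\mu)$ has the correct propensities under $P_s$ and the correct regressions under $P$. Applying Lemma~\ref{lem:signal}(a) at each law gives
\[
\beta(P_s)=P_sS(e^s,\mu),\qquad \beta(P)=PS(e^s,\mu).
\]
Subtracting gives Equation~\ref{eq:two-laws} with $Q=P_s$. By Lemma~\ref{lem:signal}(b),
\[
\frac{\beta(P_s)-\beta(P)}{s}=P[h\,S(e^s,\mu)]\longrightarrow P[hS]=P[h(S-\beta)].
\]
Since $S-\beta$ is square integrable and has mean zero, it is the EIF. The statement about polynomials is the chain rule for $s\mapsto F(\beta_1(P_s),\dots,\beta_d(P_s))$. \qed

\subsection{Semiparametric efficiency (Theorem~\ref{thm:main})}

Let $\beta$ satisfy Assumption~\ref{assu:regularity}, and put $f_v=S(\hat e^v,\hat\mu^v)-S$. Lemma~\ref{lem:signal}(b) gives $\|f_v\|=o_p(1)$. By the definitions of $\hat\beta$ and $b_n$,
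\[
\hat\beta-\beta=\Pn(S-\beta)+b_n(\beta)+\sum_vT_v,\qquad T_v=\frac{n_v}{n}(\mathbb{P}_{n,v}-P)f_v .
\]
Given the data outside fold $v$, and provided $\|f_v\|<\infty$, the term $T_v$ has mean zero and variance at most $\|f_v\|^2/n$. For every $a>0$, Chebyshev's inequality then gives
\[
\Pr(\sqrt n\,|T_v|>a)\le\E\big[\min(1,\|f_v\|^2/a^2)\big]\longrightarrow0 .
\]
Therefore
\begin{equation}
\hat\beta-\beta=\Pn\IF(\beta)+b_n(\beta)+o_p(n^{-1/2}).
\label{eq:linear}
\end{equation}
By Lemma~\ref{lem:signal}(a) and the Cauchy--Schwarz inequality, $|b_n(\beta)|\le c^{-t-1}r_n(\beta)$ with probability tending to one. The rate condition thus removes $b_n(\beta)$ from Equation~\ref{eq:linear}.

Now collect the members of $\mathcal{B}_k$ in a vector $\boldsymbol\beta$. We have shown that $\hat{\boldsymbol\beta}-\boldsymbol\beta=\Pn\IF(\boldsymbol\beta)+o_p(n^{-1/2})$, which is $O_p(n^{-1/2})$. By Equation~\ref{eq:telescope}, or by $\theta_0=\psi_{10}-\psi_{00}$, there is one polynomial $F$ with $\theta_k=F(\boldsymbol\beta)$ and $\hat\theta_k=F(\hat{\boldsymbol\beta})$. Taylor's formula and Theorem~\ref{thm:eif} give
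\begin{equation}
\hat\theta_k-\theta_k=\nabla F(\boldsymbol\beta)^{\top}(\hat{\boldsymbol\beta}-\boldsymbol\beta)+O_p(n^{-1})=\Pn\IF(\theta_k)+o_p(n^{-1/2}),
\label{eq:taylor}
\end{equation}
as required. \qed

\subsection{The printed condition (Proposition~\ref{prop:printed})}

Every member of $\mathcal{B}_k$ other than $\psi_{k1}$ satisfies the rate condition. Replace $\hat\psi_{k1}$ by $\hat\psi_{k1}-b_n(\psi_{k1})$. By Equation~\ref{eq:linear}, the expansion in Equation~\ref{eq:taylor} applies to the modified vector. By Equation~\ref{eq:telescope}, the replacement adds exactly $\hat\Pi_kb_n(\psi_{k1})$ to $\hat\theta_k$. This proves the stated expansion. Each $\pi_j$ is an iterated average of $p_j\ge\epsilon$, so $\hat\Pi_k$ tends in probability to $\Pi_k\ge\epsilon^k>0$, and the equivalence follows.

For the counterexample, let all covariates be constant, let every $p_j$ equal $1/2$, and let $Y$ be a fair random sign independent of the transitions. All outcome regressions are then zero. Put $\delta_n=n^{-1/8}/4$. Take $\hat p_0=1/2+\delta_n$, estimate each regression belonging to $\psi_{k1}$ by the constant $\delta_n$, and use the true value of every other nuisance function. These estimators are uniformly consistent and satisfy Assumption~\ref{assu:regularity}. Every mean in the second row has exact regressions, so its $r_n$ is zero. However, Lemma~\ref{lem:signal}(a) gives
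\[
b_n(\psi_{k1})=\frac{\delta_n^2}{1/2+\delta_n}\ge\frac{n^{-1/4}}{16}.
\]
Hence $\sqrt n(\hat\theta_k-\theta_k)\to-\infty$ in probability. \qed

\end{document}
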